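\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathsf N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cov}{\mathrm{Coverage}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\ab}{\mathbf a}
\newcommand{\D}{\mathbf D}
\newcommand{\Gb}{\mathbf G}

\title{Quantile Regression Under-Covers at Every Aspect Ratio,\\ Without a Model for the Labels}
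\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned upper quantile should exceed a fresh label with a prescribed probability $\alpha$, and quantile regression usually falls short of this target. The existing explanation, due to Bai, Mei, Wang and Xiong, is perturbative. It needs a true linear model with smooth independent noise, and a ratio $\kappa=d/n$ of dimension to sample size below a threshold that depends on the noise.

We remove these restrictions. For Gaussian inputs, every $\alpha\ge1/2$ and every $\kappa\in(0,1)$, we prove that the coverage of linear quantile regression is asymptotically at most $\alpha-(\alpha-0.6)\kappa$. The labels may be nonlinear, heteroscedastic and arbitrarily heavy-tailed. We ask only that a label have no atoms and carry $o(d)$ nats of information about its input. Under-coverage is therefore unavoidable at all levels above $0.6$. Some threshold is necessary, as we exhibit over-coverage at level $0.52$, but for symmetric independent noise the threshold is $1/2$. We also characterize exactly which coverages can occur, and show that misspecification produces no value that linear models cannot approach. The proof rests on a regularity theorem that couples any such data to a multi-index model.
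\end{abstract}

\section{Introduction}

This paper studies how often a learned quantile covers the label that it is supposed to bound. A $90\%$ upper bound on a demand, a dose or a financial loss is useful only if it holds about $90\%$ of the time on new examples. The standard way to learn such a bound is quantile regression~\cite{kb}, which in practice tends to cover less often than its nominal level~\cite{romano}.Bai et al.~\cite{bai} gave a rigorous explanation. They considered a linear model with Gaussian inputs and smooth independent noise, in the limit $d/n\to\kappa$, and showed that the coverage is $\alpha-(\alpha-1/2)\kappa+o(\kappa)$ as $\kappa\to0$. Their experiments suggest that much more is true. The simulated bias persists up to the largest ratio they tried, $\kappa=1/2$. On real data, it barely changes when the labels are replaced by draws from a linear model. Their theorem reaches neither observation, since it is an expansion around $\kappa=0$ for one fixed, correctly specified model. This leaves open whether under-coverage belongs to the algorithm, or whether more features or less convenient labels can reverse it.

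We show that, for Gaussian inputs and at the levels used in practice, it belongs to the algorithm. Our results are the following.
\begin{itemize}[leftmargin=1.5pc]
\item \emph{Quantile regression under-covers at every aspect ratio, with no model for the labels} (Section~\ref{sec:main}). For all $\kappa\in(0,1)$ the coverage deficit is asymptotically at least $(\alpha-0.6)\kappa$. The constant $0.6$ cannot be lowered to $0.52$. For symmetric independent noise, the deficit is positive at every $\alpha>1/2$.
\item We identify the exact set of limiting coverages that the labels can produce (Section~\ref{sec:source}). It is the value set of a one-dimensional moment problem, and correctly specified linear models already fill a dense part of it.
\item We prove a regularity theorem for labeled Gaussian data. Outside a subspace of dimension $o(d)$, the input is an independent Gaussian vector plus an error of vanishing covariance. Together with a scale-free use of Gaussian comparison (Section~\ref{sec:overview}), this gives precise asymptotics without moment or smoothness conditions on the labels.
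\end{itemize}

\subsection{Related work}

\paragraph{Coverage of quantile regression}
The closest works are~\cite{bai} and that of Gibbs, Cherian and Cand\`es~\cite{gcc}. The latter relates leave-one-out coverage to the signs of the dual variables, and uses this to build corrections that are consistent in the proportional regime. Its aim is to estimate and remove the bias, and it remarks that both signs are possible. Gibbs and Cand\`es~\cite{gc} analyze full conformal corrections in the same regime. Jung et al.~\cite{jung} and Duchi~\cite{duchi} bound the size of the coverage error without a linear model, but these bounds do not give its sign.

\paragraph{Exact asymptotics for M-estimators}
For linear models with independent noise, the proportional limit was found in~\cite{elkaroui,dm,tah}. Our equations~\eqref{eq:system} are a rescaling of theirs, with the intercept equation of~\cite{bai}. Universality theorems~\cite{ms} extend such limits to other inputs when the labels depend on a bounded number of projections. Recent work~\cite{yaakoubi,zhang} studies more general joint laws with non-Gaussian inputs; the result of~\cite{zhang} is for smooth losses. We treat the exact, unpenalized pinball loss, and our main concern is an inequality that holds across all label distributions.

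\paragraph{Regularity and transport}
The choice of subspace in Theorem~\ref{thm:reg} follows the increment arguments behind weak regularity and pinning lemmas~\cite{fk,rt}. Eldan~\cite{eldan} gives decompositions of measures in a similar spirit. The coordinate-by-coordinate coupling that we use comes from Talagrand's proof of his transport inequality~\cite{talagrand}. We add a minimax step, which turns control of the transport cost into control of an operator norm.

\section{Preliminaries}

We observe $n$ i.i.d.\ copies $(\x_i,y_i)$ of a pair $(\x,y)\in\R^d\times\R$, whose law may change with $n$. Unless stated otherwise, limits are taken as $n,d\to\infty$ with $d/n\to\kappa\in(0,1)$, at a fixed level $\alpha\in[1/2,1)$. Lower quantiles are handled by replacing $y$ with $-y$.

\paragraph{Coverage}
For a learned function $\hat f$, we write $\cov(\hat f)=\P_{(\x,y)}(y\le\hat f(\x))$. The probability is over an independent test pair, so the coverage is a function of the training data.

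\paragraph{Quantile regression}
The pinball loss is $\ell(r)=\max_{\eta\in[\alpha-1,\alpha]}\eta r$. We study $\hat f(\x)=\hat\w^\top\x+\hat b$, where
\begin{equation}\label{eq:qr}
(\hat\w,\hat b)\in\operatorname*{arg\,min}_{\w,b}\ \frac1n\sum_{i=1}^n\ell(y_i-\w^\top\x_i-b).
\end{equation}

\paragraph{Notation}
The letter $G$ denotes a standard normal variable, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

\section{Under-coverage holds at every aspect ratio}\label{sec:main}

Write $y=\w_\star^\top\x+z$ for a deterministic vector $\w_\star$. This is no restriction, because $z$ may depend on $\x$ and $\w_\star=\mathbf 0$ is allowed.

\begin{assumption}[Sublinear information]\label{ass}
For some choice of $\w_\star$, the law $P_z$ of $z$ has no atoms, and
\[
H:=\KL\big(P_{(\x,z)}\,\big\|\,\N(\mathbf 0,\mathbf I_d)\otimes P_z\big)=o(d).
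\]
\end{assumption}

For standard Gaussian $\x$, the quantity $H$ is the mutual information between $\x$ and $z$. The model of~\cite{bai} has $H=0$. If the conditional density of $y$ given $\x$ is at most $B$, then the choice $\w_\star=\mathbf 0$ gives $H\le\frac12\log(2\pi eB^2\operatorname{Var}y)$. So the assumption covers
\[
y=m(\x)+s(\x)\xi
\]
for \emph{any} measurable $m$ and $s>0$ and any fixed independent noise $\xi$ with a bounded density, provided that $\operatorname{Var}y/\inf s^2\le e^{o(d)}$. For instance, $m$ and $s$ may be deep networks of all $d$ coordinates. Inputs within relative entropy $o(d)$ of a Gaussian are allowed as well. Since coverage is invariant under invertible affine maps of $\x$, that Gaussian may have any mean and any nonsingular covariance.

\begin{theorem}[Under-coverage at every aspect ratio]\label{thm:main}
Let $\alpha\in[1/2,1)$ and $\kappa\in(0,1)$. Under Assumption~\ref{ass}, the solution of~\eqref{eq:qr} satisfies
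\[
\alpha-\alpha\kappa-o_P(1)\ \le\ \cov(\hat f)\ \le\ \alpha-(\alpha-0.6)\,\kappa+o_P(1).
\]
In particular, for every $\alpha>0.6$ it under-covers with probability tending to one.
\end{theorem}

The upper bound is the substance of the theorem. Section~\ref{sec:overview} outlines the argument, and Appendices~\ref{app:main} and~\ref{app:source} give the proof.

\paragraph{Implications}
At $\alpha=0.9$ and $\kappa=0.3$, the limiting coverage is at most $0.81$ for all labels allowed by Assumption~\ref{ass}. Raising the nominal level has a limited effect, because the upper bound is always below $1-0.4\kappa$. No fixed upper level delivers $90\%$ coverage once $\kappa\ge1/4$, or $95\%$ coverage once $\kappa\ge1/8$. A failure of level adjustment was observed in simulations of the Gaussian linear model in~\cite{gcc}. Theorem~\ref{thm:main} shows that it does not depend on that model.

\paragraph{Comparison with the small-$\kappa$ theory}
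Theorem~\ref{thm:main} says that the expansion of~\cite{bai} becomes an upper bound for all $\kappa$, uniformly in the labels, once its constant $0.5$ is replaced by $0.6$. One may ask whether their conclusion also survives at levels just above $1/2$. The answer depends on the noise.

By the \emph{independent-noise model} we mean the case where $\x\sim\N(\mathbf 0,\mathbf I_d)$ and $z$ is independent of $\x$, with a fixed atomless law $P_z$. In that model the coverage has a limit $Q(\alpha,\kappa,P_z)$, by Theorem~\ref{thm:range}(b) below.

\begin{theorem}[Levels near one half]\label{thm:half}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=1.8pc]
\item If $P_z$ is symmetric about some point, then $Q(\alpha,\kappa,P_z)<\alpha$ for all $\alpha\in(1/2,1)$ and all $\kappa\in(0,1)$.
\item There are a mixture $P_z$ of three Gaussians and a ratio $\kappa\in(0.21,0.22)$ such that $Q(0.52,\kappa,P_z)>0.52$. Hence Theorem~\ref{thm:main} is false with $0.52$ in place of $0.6$.
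\end{enumerate}
\end{theorem}

\paragraph{Levels near one}
When $1-\alpha$ is comparable to $\kappa$, the bias is no longer linear in $\kappa$, even if $\kappa$ is small.

\begin{corollary}[Extreme levels]\label{cor:tail}
Let $P_z$ be Gaussian. If $\kappa\to0$ and $\alpha\to1$ with $\kappa/(1-\alpha)\to\lambda\in(0,\infty)$, then
\[
\frac{1-Q(\alpha,\kappa,P_z)}{1-\alpha}\to\frac{\lambda}{1-e^{-\lambda}}.
\]
\end{corollary}

The deficit divided by $\kappa$ thus tends to $(1-e^{-\lambda})^{-1}-\lambda^{-1}$. This approaches $1/2$ as $\lambda\to0$, in agreement with~\cite{bai}. It approaches $1$ as $\lambda\to\infty$, matching the lower bound in Theorem~\ref{thm:main}. Theorem~\ref{thm:half} and Corollary~\ref{cor:tail} are proved in Appendix~\ref{app:levels}.

\section{Why the labels cannot remove the bias}\label{sec:source}

The labels can exploit only a few directions of the input. Fitting the remaining directions adds Gaussian noise to the prediction, in an amount that is tied to $\kappa$. We make these two statements precise in turn.

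\subsection{Effect of the labels}

\begin{theorem}[Regularity of labeled Gaussian data]\label{thm:reg}
Let $(\x,z)$ be any pair with $H<\infty$, and let $\varepsilon>0$. There is a subspace $V\subseteq\R^d$ with $\dim V\le H/\varepsilon$ such that, on an enlarged probability space,
\[
\x=\Pi_V\x+\g+\e .
\]
Here $\g\sim\N(\mathbf 0,\Pi_{V^\perp})$ is independent of $(z,\Pi_V\x)$, and $\e\in V^\perp$ satisfies
\[
\E\|\e\|^2\le2H,\qquad \E[\e\e^\top]\preceq3\varepsilon\mathbf I_d.
\]
\end{theorem}

Dropping $\e$ leaves a multi-index model, in which $z$ depends on the input only through $V$. When $H=o(d)$, we can have both $\dim V=o(d)$ and $\varepsilon\to0$. Dropping $\e$ then changes the empirical risk of any Lipschitz function of the residual by $o_P(1)\|\Pi_{V^\perp}(\w-\w_\star)\|$, uniformly in $(\w,b)$; see~\eqref{eq:En}.

\subsection{Effect of the remaining directions; attainable coverages}

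For $c>0$, let $W_c=(-(1-\alpha)c,\ \alpha c)$, and let $\psi_c$ be the projection of $[-\infty,\infty]$ onto the closure of $W_c$. Let $\mathcal P$ be the set of probability laws on $[-\infty,\infty]$. Given $\mu\in\mathcal P$, put
\[
X=A+G,\qquad A\sim\mu\text{ independent of }G,\qquad q(\mu)=\P(X\le0).
\]
We call $\mu$ \emph{admissible} if, for some $c>0$,
\begin{equation}\label{eq:system}
\E\,\psi_c(X)=0,\qquad \E\,\psi_c(X)^2=\kappa,\qquad \P(X\in W_c)=\kappa .
\end{equation}
The variable $X$ represents the test residual, in units of the estimation error outside $V$. Its part $A$ contains everything that is specific to the labels. Define
\[
\mathcal C_{\alpha,\kappa}=\{q(\mu):\mu\text{ is admissible}\}.
\]

\begin{theorem}[The attainable coverages]\label{thm:range}
Let $\alpha\in[1/2,1)$ and $\kappa\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8pc]
\item Under Assumption~\ref{ass}, the distance from $\cov(\hat f)$ to $\mathcal C_{\alpha,\kappa}$ tends to zero in probability.
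\item In the independent-noise model, there is exactly one pair $(b,\sigma)\in\R\times(0,\infty)$ for which the law $\mu$ of $(z-b)/\sigma$ is admissible. The coverage converges in probability to $Q(\alpha,\kappa,P_z):=q(\mu)$.
\item The set $\mathcal C_{\alpha,\kappa}$ is the closure of the set of values $Q(\alpha,\kappa,P_z)$, as $P_z$ ranges over laws with a smooth positive density.
\end{enumerate}
\end{theorem}

By part (c), no smaller closed set can be used in part (a). The best and worst coverages over all labels allowed by Assumption~\ref{ass} are therefore the same as over correctly specified linear models.

\section{Proof overview of Theorem~\ref{thm:main}}\label{sec:overview}

\paragraph{Normalizing by the estimation error}
Take $V$ from Theorem~\ref{thm:reg} and write $\hat\w-\w_\star=\hat\vb+\hat\sigma\hat\ub$, with $\hat\vb\in V$ and $\hat\ub$ a unit vector in $V^\perp$. The test residual divided by $\hat\sigma$ is close to $\hat A+G$, where $\hat A=(z-\hat\vb^\top\x-\hat b)/\hat\sigma$. Assumption~\ref{ass} provides no scale for the labels, so we do not try to locate $\hat\sigma$ or show that it concentrates.

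\paragraph{Ruling out inadmissible residual laws}
Fix the training values of $\hat A$. If their empirical law is far from admissible, Gaussian comparison shows that every unit vector is beaten after a small change of norm and intercept. The failure probability is exponentially small in $n$. These training values lie in a subspace of dimension $o(n)$, so after rounding there are only $e^{o(n)}$ possibilities, over all scales at once. A union bound gives Theorem~\ref{thm:range}(a).

\paragraph{Bounding the coverage of an admissible law}
The system~\eqref{eq:system} yields the exact identity
\begin{equation}\label{eq:saw}
q(\mu)=\alpha-(\alpha-\tfrac12)\kappa+\E\Big[\Big(\frac Xc-\frac{\operatorname{sgn}X}2\Big)\ind{X\in W_c}\Big].
\end{equation}
The first two terms are the formula of~\cite{bai}. The last is the mean of a sawtooth function, which the Gaussian part of $X$ flattens. We bound it by $\frac1{10}\E[\psi_c(X)^2-\nu\psi_c(X)]$ for a suitable constant $\nu$. This inequality is linear in $\mu$, so it suffices to prove it for point masses. For admissible $\mu$, its right side equals $\kappa/10$.

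\section{Conclusion}

With Gaussian inputs, linear quantile regression under-covers at every level above $0.6$ and every aspect ratio in $(0,1)$, for essentially arbitrary labels. We have not determined the best constant in Theorem~\ref{thm:main}, which lies in $(0.52,0.6]$. We also do not treat penalized fits or inputs far from Gaussian. Some of the real-data coverages in~\cite{bai}, obtained by stochastic gradient descent on such inputs, exceed our upper bound. It would be interesting to know which input distributions force the sign of the bias.

\appendix

\section{Technical tools}

We use two published results, stated below. We also use standard facts on concentration, symmetrization, contraction, Gaussian matrices and VC classes, all of which can be found in~\cite{vershynin}.

\begin{lemma}[Transport inequality~\cite{talagrand}]\label{lem:T2}
If a real variable $\xi$ has a continuous distribution function $F$, then
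$\E(\xi-\Phi^{-1}(F(\xi)))^2\le2\,\KL(P_\xi\,\|\,\N(0,1))$.
\end{lemma}

\begin{lemma}[Gaussian min-max theorem~\cite{gordon,toh}]\label{lem:cgmt}
Let $S\subset\R^p$ and $T\subset\R^n$ be compact, and let $K$ be continuous on $S\times T$. Let $\Gb\in\R^{n\times p}$, $\bm\xi\in\R^n$ and $\bm\xi'\in\R^p$ have independent standard normal entries. Put
\[
\Psi=\min_{\ub\in S}\max_{\bm\eta\in T}\{\bm\eta^\top\Gb\ub+K(\ub,\bm\eta)\},\qquad
\Psi'=\min_{\ub\in S}\max_{\bm\eta\in T}\{\|\ub\|\bm\xi^\top\bm\eta+\|\bm\eta\|\bm\xi'^\top\ub+K(\ub,\bm\eta)\}.
\]
Then $\P(\Psi<t)\le2\P(\Psi'\le t)$ for all $t$. If $S$ and $T$ are convex and $K$ is convex-concave, then also $\P(\Psi>t)\le2\P(\Psi'\ge t)$.
\end{lemma}

\section{Properties of the estimator and of the scalar system}

Subtracting $\w_\star^\top\x$ from the labels does not change the coverage. In all proofs we therefore take $\w_\star=\mathbf 0$ and $y=z$.

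\subsection{General position}

\begin{lemma}\label{lem:position}
Suppose that $H<\infty$, that $P_z$ has no atoms, and that $n>d$. For any fixed proper subspace $V\subset\R^d$, almost surely no minimizer in~\eqref{eq:qr} has $\hat\w\in V$.
\end{lemma}

\begin{proof}
By absolute continuity, we may assume that $\x$ is Gaussian and independent of $z$. Let $I$ be the set of indices with zero residual. Optimality gives $\sum_i\eta_i\x_i=\mathbf 0$ and $\sum_i\eta_i=0$, with $\eta_i\in\{\alpha-1,\alpha\}$ for $i\notin I$.

Suppose $|I|\le d$. Then the Gaussian vector $\sum_{i\notin I}\eta_i\x_i$ lies in an affine subspace of dimension at most $d-1$, determined by $(\x_i)_{i\in I}$ and $(\eta_i)_{i\notin I}$. This has probability zero for each of the finitely many choices of $I$ and $(\eta_i)_{i\notin I}$.

So $|I|\ge d+1\ge\dim V+2$. If $\hat\w\in V$, then $(z_i)_{i\in I}$ lies in a proper subspace of $\R^I$ determined by the inputs. This has probability zero because the $z_i$ are independent and atomless.
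\end{proof}

\subsection{Continuity and convexity}

Equip $\mathcal P$ with the metric $\rho(\mu,\mu')=\int|F_\mu-F_{\mu'}|\varphi$, where $F_\mu$ is the distribution function of $\mu$. This is the Wasserstein-1 distance between the images of $\mu$ and $\mu'$ under $\Phi$. So $\rho$ metrizes weak convergence and $\mathcal P$ is compact. The map $q(\mu)=\int F_\mu\varphi$ is $1$-Lipschitz.

The three left sides in~\eqref{eq:system} are jointly continuous in $(\mu,c)$, since conditionally on $A=a$ they are continuous in $(a,c)\in[-\infty,\infty]\times(0,\infty)$. The second is strictly increasing in $c$. As $|X|$ stochastically dominates $|G|$, we have
\begin{equation}\label{eq:cbound}
\E\min\{G^2,(1-\alpha)^2c^2\}\le\E\,\psi_c(X)^2\le c^2 .
\end{equation}
Since $\kappa<1$, there is a unique $c=c(\mu)$ with $\E\psi_c(X)^2=\kappa$. It lies in an interval $[\sqrt\kappa,\bar c]$ that depends only on $(\alpha,\kappa)$, and it is continuous in $\mu$. With this $c$, define the continuous map
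\[
\D(\mu)=\frac1c\big(-\E\,\psi_c(X),\ \P(X\in W_c)-\kappa\big)\in\R^2 .
\]
Then $\mu$ is admissible if and only if $\D(\mu)=\mathbf 0$. In particular, $\mathcal C_{\alpha,\kappa}$ is compact.

We will often use two facts. The first is immediate from the definitions, and the second is Gaussian integration by parts:
\begin{equation}\label{eq:facts}
\psi_c(x)/c\in\operatorname*{arg\,max}_{\eta\in[\alpha-1,\alpha]}\eta\,(x-\psi_c(x)),\qquad \E[G\psi_c(X)]=\P(X\in W_c).
\end{equation}

For $b\in\R$ and $\sigma>0$, let $\mu_{b,\sigma}$ be the law of $(A-b)/\sigma$. Let $\psi_{b,\sigma}$ be the random variable $\psi_{c(\mu_{b,\sigma})}((A-b)/\sigma+G)$. If $A$ is real-valued, set
\[
M(b,\sigma)=\E\big[\ell\big(A-b+\sigma(G-\psi_{b,\sigma})\big)-\ell(A)\big].
\]
This is finite without moment conditions, because $\ell$ is $1$-Lipschitz.

\begin{lemma}\label{lem:convex}
For any two pairs $(b,\sigma)$ and $(b',\sigma')$,
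\[
M(b',\sigma')-M(b,\sigma)\ge\big\langle\D(\mu_{b,\sigma}),(b'-b,\sigma'-\sigma)\big\rangle+\frac{\sigma'}{2\bar c}\,\E(\psi_{b,\sigma}-\psi_{b',\sigma'})^2 .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_{b,\sigma}$, $\tilde\psi=\psi_{b',\sigma'}$ and $c=c(\mu_{b,\sigma})$. By~\eqref{eq:facts}, $\psi/c$ is a subgradient of $\ell$ at $A-b+\sigma(G-\psi)$. So the left side is at least
\begin{multline*}
\frac1c\,\E\big[\psi\,\big(b-b'+\sigma'(G-\tilde\psi)-\sigma(G-\psi)\big)\big]\\
=\frac1c\Big[-(b'-b)\E\psi+(\sigma'-\sigma)(\E[G\psi]-\kappa)+\sigma'(\kappa-\E[\psi\tilde\psi])\Big].
\end{multline*}
Now apply the second fact in~\eqref{eq:facts}, and note that $\kappa-\E[\psi\tilde\psi]=\frac12\E(\psi-\tilde\psi)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this section, $s=(1-\alpha)c$ and $t=\alpha c$. Thus $W_c=(-s,t)$, with $0<s\le t$ and $c=s+t$. We write $\psi=\psi_c$ and define
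\[
h_\theta(x)=-\operatorname{sgn}(x)\big(\tfrac12-\theta|x|\big)\ind{|x|<s},\qquad
h_*(x)=\frac{x-c/2}{t-s}\,\ind{s<x<t},
\]
with $h_*=0$ when $s=t$.

\begin{lemma}[Sawtooth inequality]\label{lem:saw}
Let $\nu=\min\{s,2\}$, $\theta\in[0,1/(2s)]$ and $\lambda\in[0,1]$. For every $\mu\in\mathcal P$ and every $c>0$,
\[
\E[h_\theta(X)+\lambda h_*(X)]\le\tfrac1{10}\,\E[\psi(X)^2-\nu\psi(X)] .
\]
\end{lemma}

We first deduce the theorem. By Theorem~\ref{thm:range}(a), it suffices to bound $q(\mu)$ for admissible $\mu$. The function $\ind{x\le0}-\alpha+\psi(x)/c$ vanishes outside $W_c$. Since $\E\psi(X)=0$, we get
\[
q(\mu)-\alpha=\E\big[(\ind{X\le0}-\alpha+X/c)\,\ind{X\in W_c}\big].
\]
On $W_c$ the integrand is at least $-\alpha$, which gives $q(\mu)\ge\alpha-\alpha\kappa$. The same display gives~\eqref{eq:saw}. The last term of~\eqref{eq:saw} is $\E[h_{1/c}(X)+(2\alpha-1)h_*(X)]$, which is at most $\kappa/10$ by Lemma~\ref{lem:saw} and~\eqref{eq:system}. Hence $q(\mu)\le\alpha-(\alpha-0.6)\kappa$. \qed

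\subsection{Proof of Lemma~\ref{lem:saw}}

By linearity in $\mu$ and continuity, we may assume that $X=G-u$ with $u\in\R$. Let $\chi$ be the projection onto $[-s,s]$. Wherever $\psi\ne\chi$, we have $\psi>\chi=s\ge\nu$. Hence
\[
(\psi^2-\nu\psi)-(\chi^2-\nu\chi)=(\psi-\chi)(\psi+\chi-\nu)\ge(\psi-\chi)^2 .
\]
It is therefore enough to prove that
\begin{align}
\E h_*(X)&\le\tfrac1{12}\,\E(\psi(X)-\chi(X))^2,\label{eq:outer}\\
\E h_\theta(X)&\le\tfrac1{10}\,\E[\chi(X)^2-\nu\chi(X)].\label{eq:inner}
\end{align}

\paragraph{Step 1: proof of~\eqref{eq:outer}}
For $v\ge0$ we have $v\varphi(v)\le1/4$ and $\Phi(v)\ge1/2+v\varphi(v)$. So $v\varphi(v)\le\Phi(v)/3$ for all real $v$. The density $p$ of $X$ thus satisfies $p'(x)\le\P(X>x)/3$. For $s<t$, integration by parts gives
\[
\E h_*(X)=\int_s^t\frac{(x-s)(t-x)}{2(t-s)}\,p'(x)\,dx\le\frac16\int_s^t(x-s)\P(X>x)\,dx=\frac1{12}\E(\psi(X)-\chi(X))^2 .
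\]

\paragraph{Step 2: proof of~\eqref{eq:inner} for $u\le0$}
Write $\langle f\rangle=\int_0^\infty f(y)\varphi(y)\,dy$ and $\omega(y)=(\frac12-\theta y)\ind{y<s}$. Pairing the points $\pm y$ and cancelling the factor $2e^{-u^2/2}$ turns~\eqref{eq:inner} into
\begin{equation}\label{eq:sinh}
\big\langle(10\omega-\nu\chi)\sinh(uy)\big\rangle\le\big\langle\chi^2\cosh(uy)\big\rangle .
\end{equation}
For $u\le0$, this follows from the pointwise bound $\nu\chi-\chi^2\le10\omega$. Indeed, the left side of that bound is nonpositive for $y\ge\nu$. For $y<\nu$ it equals $y(\nu-y)\le4(1-y/s)\le10\omega(y)$.

\paragraph{Step 3: proof of~\eqref{eq:inner} for $u>0$}
Now we may increase $10\omega-\nu\chi$ in~\eqref{eq:sinh} to $w=5\cdot\ind{y<s}-\nu\chi$. Put
\[
(\beta_1,\beta_3)=(\tfrac32,0)\ \text{ if }s\le2,\qquad(\beta_1,\beta_3)=(\tfrac54,\tfrac12)\ \text{ if }s>2 .
\]
In Step 4 we check that
\begin{equation}\label{eq:three}
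\langle wy\rangle\le\beta_1\langle\chi^2y\rangle,\qquad
\langle(w-\beta_3\chi^2)y^3\rangle\le0,\qquad
\beta_1x+\beta_3(\sinh x-x)\le\cosh x\quad(x\ge0).
\end{equation}
The function $w-\beta_3\chi^2$ is nonincreasing, and changes sign at some $y_0>0$. The function $T(y)=(\sinh(uy)-uy)/y^3$ is positive and increasing. Therefore
\[
\langle(w-\beta_3\chi^2)y^3T\rangle\le T(y_0)\langle(w-\beta_3\chi^2)y^3\rangle\le0 .
\]
Together with the other two parts of~\eqref{eq:three}, this gives
\[
\langle w\sinh(uy)\rangle\le\big\langle\chi^2\,[\beta_1uy+\beta_3(\sinh(uy)-uy)]\big\rangle\le\langle\chi^2\cosh(uy)\rangle,
\]
as required.

\paragraph{Step 4: proof of~\eqref{eq:three}}
Let $I_0=\int_0^s\varphi$ and $I_1=\int_0^sy\varphi$. Integration by parts gives $\langle wy\rangle=5I_1-\nu I_0$ and $\langle\chi^2y\rangle=2I_1$. Since $\varphi$ decreases on $[0,\infty)$, we have $I_1/I_0\le s/2$. We also have $I_1/I_0\le\E|G|<0.8$. So $\nu I_0\ge2I_1$ if $s\le2$, and $\nu I_0\ge2.5I_1$ if $s>2$. This proves the first inequality.

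For the second, we use
\[
\int_0^sy^3\varphi=2\varphi(0)-(s^2+2)\varphi(s),\qquad
\langle\min\{y,s\}\,y^3\rangle=3I_0-s\varphi(s),\qquad
I_0=\varphi(s)\sum_{j\ge1}\frac{s^{2j-1}}{(2j-1)!!}.
\]
If $s\le2$, these give
\[
\frac{\langle wy^3\rangle}{\varphi(s)}=-2s^2+\sum_{j\ge2}\Big(\frac{10}{(2j)!!}-\frac3{(2j-1)!!}\Big)s^{2j}\le-2s^2+\frac{s^4}4+\frac{s^6}{120}<0 .
\]
Here the terms with $j\ge4$ are negative, because $(2j-1)!!/(2j)!!\le105/384<0.3$.

If $s>2$, then $w-\chi^2/2$ equals $5-2y-y^2/2\le7-4y$ for $y<s$, and is at most $-6$ for $y\ge s$. So it is at most $7-4\min\{y,3\}$ everywhere, and
\[
\langle(w-\chi^2/2)y^3\rangle\le14\varphi(0)-12\big(\Phi(3)-\tfrac12-\varphi(3)\big)<5.6-5.9<0 .
\]

In the two cases, the third inequality reads $\cosh x-\frac32x\ge0$ and $e^x+3e^{-x}-3x\ge0$. These convex functions have the minima
\[
\frac{\sqrt{13}}2-\frac32\log\frac{3+\sqrt{13}}2>0.01\qquad\text{and}\qquad\sqrt{21}-3\log\frac{3+\sqrt{21}}2>0.5 .
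\]
This completes the proof. \qed

\section{Proofs for Section~\ref{sec:source}}\label{app:source}

\subsection{Proof of Theorem~\ref{thm:reg}}

\paragraph{Choosing the subspace}
For a subspace $U$, let
\[
H(U)=\KL\big(P_{(\Pi_U\x,z)}\,\big\|\,\N(\mathbf 0,\Pi_U)\otimes P_z\big)\in[0,H].
\]
Let $V$ have the largest dimension among subspaces with $H(V)\ge\varepsilon\dim V$. The zero subspace qualifies, so $V$ exists, and $\dim V\le H/\varepsilon$. By maximality,
\begin{equation}\label{eq:increment}
H(U)-H(V)\le\varepsilon(\dim U-\dim V)\qquad\text{for all }U\supseteq V .
\end{equation}
We may assume that $p=\dim V^\perp\ge1$.

\paragraph{One coupling for each basis}
Let $\ub_1,\dots,\ub_p$ be an orthonormal basis of $V^\perp$. Put $\xi_j=\ub_j^\top\x$, and let $\mathcal F_j$ be generated by $(z,\Pi_V\x,\xi_1,\dots,\xi_j)$. Let $K_j$ be the expected relative entropy, with respect to $\N(0,1)$, of the law of $\xi_j$ given $\mathcal F_{j-1}$. The chain rule and~\eqref{eq:increment} give
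\begin{equation}\label{eq:partial}
K_1+\dots+K_m\le\min\{\varepsilon m,H\}\qquad(1\le m\le p).
\end{equation}
The conditional distribution function $F_j$ of $\xi_j$ is almost surely continuous, because $K_j<\infty$. So $g_j=\Phi^{-1}(F_j(\xi_j))$ is $\mathcal F_j$-measurable, standard normal, and independent of $\mathcal F_{j-1}$. It follows that $\g=\sum_jg_j\ub_j$ has law $\N(\mathbf 0,\Pi_{V^\perp})$ and is independent of $(z,\Pi_V\x)$. By Lemma~\ref{lem:T2}, the error $\e=\Pi_{V^\perp}\x-\g$ satisfies $\E(\ub_j^\top\e)^2\le2K_j$. In particular, $\E\|\e\|^2\le2H$.

\paragraph{Mixing the couplings}
Consider all couplings in which $\g\sim\N(\mathbf 0,\Pi_{V^\perp})$ is independent of $(z,\Pi_V\x)$ and $\E\|\e\|^2\le2H$. Let $\mathcal S$ be the set of their matrices $\E[\e\e^\top]$, viewed as operators on $V^\perp$. This set is bounded. It is convex, because we can choose between two couplings by an independent coin.

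Let $\mathbf B\succeq0$ be an operator on $V^\perp$ with trace one and eigenvalues $\beta_1\ge\dots\ge\beta_p$, and set $\beta_{p+1}=0$. Apply the construction above to its ordered eigenbasis. By~\eqref{eq:partial},
\[
\operatorname{tr}(\mathbf B\,\E[\e\e^\top])\le2\sum_j\beta_jK_j=2\sum_m(\beta_m-\beta_{m+1})\sum_{j\le m}K_j\le2\varepsilon .
\]
The minimax theorem, applied to the closure of $\mathcal S$, now gives
\[
\inf_{\mathbf S\in\mathcal S}\lambda_{\max}(\mathbf S)=\max_{\mathbf B}\inf_{\mathbf S\in\mathcal S}\operatorname{tr}(\mathbf B\mathbf S)\le2\varepsilon .
\]
So some coupling has $\E[\e\e^\top]\preceq3\varepsilon\mathbf I_d$. \qed

\subsection{Gaussian comparison at fixed offsets}

Let $\g_1,\dots,\g_n$ be the rows of a standard Gaussian matrix $\Gb\in\R^{n\times p}$, where $p/n\to\kappa$. For $\ab\in\R^n$, let $\mu_\ab$ be the empirical law of its entries, and put
\[
L_\ab(\ub,b)=\frac1n\sum_{i=1}^n\big[\ell(a_i-b-\g_i^\top\ub)-\ell(a_i)\big].
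\]

\begin{lemma}\label{lem:offset}
For every $\zeta>0$ there is $\gamma>0$ such that, for all large $n$ and all $\ab\in\R^n$ with $\|\D(\mu_\ab)\|\ge\zeta$,
\[
\P\Big(\min_{\|\ub\|=1}L_\ab(\ub,0)\le\min_{\|\ub\|\le2,\,|b|\le1}L_\ab(\ub,b)+\gamma\Big)\le e^{-\gamma n}.
\]
\end{lemma}

\begin{proof}
The map $(\mu,b,\sigma)\mapsto\D(\mu_{b,\sigma})$ is uniformly continuous on $\mathcal P\times[-1,1]\times[\frac12,2]$. Choose $r\in(0,\frac12]$ so that $\|\D(\mu_{b,\sigma})-\D(\mu)\|\le\zeta/2$ for all $\mu$, whenever $\|(b,\sigma-1)\|\le r$. Take $\mu=\mu_\ab$ and $(b_1,\sigma_1)=(0,1)-r\D(\mu)/\|\D(\mu)\|$. Lemma~\ref{lem:convex}, with base point $(b_1,\sigma_1)$, gives
\begin{equation}\label{eq:gap}
M(0,1)\ge M(b_1,\sigma_1)+r\zeta/2 .
\end{equation}

Apply Lemma~\ref{lem:cgmt} to $-\Gb$, with $T=[\alpha-1,\alpha]^n$ and $K=\bm\eta^\top(\ab-b\mathbf 1)-\sum_i\ell(a_i)$. Then $\Psi=n\min_{\ub\in S}L_\ab(\ub,b)$. For $(b,\sigma)$ equal to $(0,1)$ or $(b_1,\sigma_1)$, define $c=c(\mu_{b,\sigma})$ and
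\[
X_i=\frac{a_i-b}\sigma+\xi_i,\quad\psi_i=\psi_c(X_i),\quad
\hat M=\frac1n\sum_i[\sigma\ell(X_i-\psi_i)-\ell(a_i)],\quad
R=\frac{\big|\|\bm\psi\|-\|\bm\xi'\|\big|}{\sqrt n}.
\]
We bound $\Psi'$ in the two cases, using $\|\bm\eta\|\le\sqrt n$ on $T$.
\begin{itemize}[leftmargin=1.5pc]
\item Let $(b,\sigma)=(0,1)$ and let $S$ be the unit sphere. Choose $\bm\eta=\bm\psi/c$. By~\eqref{eq:facts}, $\sum_i\eta_iX_i=\sum_i\ell(X_i-\psi_i)+\|\bm\eta\|\|\bm\psi\|$. Hence $\Psi'/n\ge\hat M-R$.
\item Let $(b,\sigma)=(b_1,\sigma_1)$ and let $S$ be the ball of radius $2$. Choose $\ub=-\sigma\bm\xi'/\|\bm\xi'\|$. Every $\bm\eta\in T$ satisfies $\sum_i\eta_iX_i\le\sum_i\ell(X_i-\psi_i)+\|\bm\eta\|\|\bm\psi\|$. Hence $\Psi'/n\le\hat M+2R$.
\end{itemize}
In both cases, $\hat M$ has mean $M(b,\sigma)$ and is $(2/\sqrt n)$-Lipschitz in $\bm\xi$. The variable $\|\bm\psi\|^2/n$ has mean $\kappa$ and is an average of independent terms in $[0,\bar c^2]$. The variable $\|\bm\xi'\|^2$ is chi-squared with $p$ degrees of freedom. So $|\hat M-M(b,\sigma)|+2R<r\zeta/8$, except with probability exponentially small in $n$, uniformly in $\ab$.

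By Lemma~\ref{lem:cgmt} and~\eqref{eq:gap}, the first minimum in the statement then exceeds the second by at least $r\zeta/4$, again with exponentially small failure probability. Any sufficiently small $\gamma$ works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}(a)}

Apply Theorem~\ref{thm:reg} with $\varepsilon=\sqrt{(H+1)/d}$. Then $\varepsilon\to0$ and $k:=\dim V=o(n)$. Use the coupling independently for each training pair and for the test pair, and identify $V^\perp$ with $\R^p$, where $p=d-k$.

Write $\hat\w=\hat\vb+\hat\sigma\hat\ub$, with $\hat\vb\in V$ and $\hat\ub$ a unit vector in $V^\perp$. By Lemma~\ref{lem:position}, $\hat\sigma>0$ almost surely. Let $\hat\mu$ be the law, given the training data, of
\[
\hat A=(z-\hat\vb^\top\x-\hat b)/\hat\sigma .
\]

\begin{proposition}\label{prop:structure}
Under Assumption~\ref{ass}, $\cov(\hat f)-q(\hat\mu)\to0$ and $\D(\hat\mu)\to\mathbf 0$ in probability.
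\end{proposition}

By compactness of $\mathcal P$, the distance from $q(\mu)$ to $\mathcal C_{\alpha,\kappa}$ tends to zero as $\D(\mu)\to\mathbf 0$. So the proposition implies part (a).

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
\emph{Step 1: the test residual.}
Given the training data, $G=-\g^\top\hat\ub$ is standard normal and independent of $\hat A$. We have $\cov(\hat f)=\P(\hat A+G\le\e^\top\hat\ub)$ and $\E(\e^\top\hat\ub)^2\le3\varepsilon$. Hence
\[
|\cov(\hat f)-q(\hat\mu)|\le\P(|\hat A+G|\le\varepsilon^{1/3})+\P(|\e^\top\hat\ub|>\varepsilon^{1/3})\le4\varepsilon^{1/3}.
\]

\emph{Step 2: removing the coupling error.}
Let $\mathcal E_n=\sup_{\|\ub\|\le1}\frac1n\sum_i|\e_i^\top\ub|$. By symmetrization and contraction,
\begin{equation}\label{eq:En}
\E\,\mathcal E_n\le\sqrt{3\varepsilon}+2\sqrt{\E\|\e\|^2/n}\le\sqrt{3\varepsilon}+2\sqrt{2H/n}\to0 .
\end{equation}
Put $\hat a_i=(z_i-\hat\vb^\top\x_i-\hat b)/\hat\sigma$. Since $\ell$ is positively homogeneous, $(\hat\ub,0)$ minimizes $\sum_i\ell(\hat a_i-b-(\g_i+\e_i)^\top\ub)$ over $(\ub,b)\in V^\perp\times\R$. Therefore
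\begin{equation}\label{eq:nearmin}
L_{\hat\ab}(\hat\ub,0)\le\min_{\|\ub\|\le2,\,|b|\le1}L_{\hat\ab}(\ub,b)+3\mathcal E_n .
\end{equation}

\emph{Step 3: rounding.}
Fix $\zeta>0$ and take $\gamma$ from Lemma~\ref{lem:offset}. Choose $\delta\le\gamma/56$, with $1/\delta$ an integer, such that $\rho(\mu,\mu')\le2\delta$ implies $\|\D(\mu)-\D(\mu')\|\le\zeta$. Let $[a]$ be obtained by projecting $a$ onto $[-1/\delta,1/\delta]$ and rounding down to a multiple of $\delta$. For vectors this is done entrywise.

For fixed $r$, the function $a\mapsto\ell(a-r)-\ell(a)$ is $1$-Lipschitz, and is constant on each side of $[-|r|,|r|]$. Replacing $a$ by $[a]$ thus changes it by at most $\delta+(|r|-1/\delta)_+\le\delta(1+r^2/4)$.

With probability tending to one, $\|\Gb\|_{\rm op}\le3\sqrt n$. On this event, $\frac1n\sum_i(b+\g_i^\top\ub)^2\le49$ for all $\|\ub\|\le2$ and $|b|\le1$, so $|L_{\hat\ab}-L_{[\hat\ab]}|\le14\delta$ on that set. By~\eqref{eq:En} and~\eqref{eq:nearmin}, with probability tending to one,
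\begin{equation}\label{eq:rounded}
\min_{\|\ub\|=1}L_{[\hat\ab]}(\ub,0)\le\min_{\|\ub\|\le2,\,|b|\le1}L_{[\hat\ab]}(\ub,b)+\gamma .
\end{equation}

\emph{Step 4: a union bound over all scales.}
Condition on $(z_i,\Pi_V\x_i)_{i\le n}$. The matrix $\Gb$ remains standard Gaussian. The vector $\hat\ab$ lies in a subspace of $\R^n$ that is now fixed and has dimension at most $k+2$. On this subspace, $[\ab]$ is determined by at most $3n/\delta^2$ affine inequalities of the form $a_i\ge j\delta$. By Sauer's lemma, it takes at most $(3en/(\delta^2(k+2)))^{k+2}=e^{o(n)}$ values.

Apply Lemma~\ref{lem:offset} to each of these values. By a union bound and~\eqref{eq:rounded}, $\|\D(\mu_{[\hat\ab]})\|<\zeta$ with probability tending to one.

\emph{Step 5: back to the population.}
Since $|\Phi(a)-\Phi([a])|\le\delta$ for all $a$, we have $\rho(\mu_{[\hat\ab]},\mu_{\hat\ab})\le\delta$. The events $\{\hat A\le t\}$ are halfspaces in the variables $(z,\Pi_V\x)$, and such halfspaces have VC dimension $k+2=o(n)$. So $\rho(\mu_{\hat\ab},\hat\mu)\to0$ in probability. Hence $\|\D(\hat\mu)\|\le2\zeta$ with probability tending to one. As $\zeta$ was arbitrary, the proof is complete.
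\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}(b)}

Take $\mu=P_z$. Here $H=0$, so $V=\{\mathbf 0\}$ and $\hat\mu=\mu_{\hat b,\hat\sigma}$. We claim that any sequence $(b_j,\sigma_j)$ with $\D(\mu_{b_j,\sigma_j})\to\mathbf 0$ is relatively compact in $\R\times(0,\infty)$. Otherwise one of the following holds along a subsequence.
\begin{itemize}[leftmargin=1.5pc]
\item $\sigma_j\to0$. Then $\P(X\in W_c)\le\sup_xP_z([x,x+\bar c\sigma_j])\to0$, because $P_z$ has no atoms. This contradicts $\P(X\in W_c)\to\kappa$.
\item $\sigma_j\to\infty$, or $\sigma_j$ is bounded and $|b_j|\to\infty$. Then a further subsequence of $\mu_{b_j,\sigma_j}$ converges to a point mass, which must be admissible. A point mass at $\pm\infty$ has $\P(X\in W_c)=0$. A finite point mass has $\operatorname{Var}\psi_c(X)<\P(X\in W_c)$ by the Gaussian Poincar\'e inequality, which is strict for non-affine functions. Both contradict~\eqref{eq:system}.
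\end{itemize}
Together with Proposition~\ref{prop:structure}, the claim shows that an admissible pair $(b,\sigma)$ exists.

Suppose that $(b',\sigma')$ is another one. Applying Lemma~\ref{lem:convex} in both directions and adding gives $\psi_{b,\sigma}=\psi_{b',\sigma'}$ almost surely. Comparing their zeros as functions of $G$, we get $(z-b)/\sigma=(z-b')/\sigma'$ almost surely. Since $z$ is not constant, the two pairs coincide. By the claim and Proposition~\ref{prop:structure}, $(\hat b,\hat\sigma)\to(b,\sigma)$ and $\cov(\hat f)\to q(\mu_{b,\sigma})$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:range}(c)}

Every value $Q(\alpha,\kappa,P_z)$ lies in the closed set $\mathcal C_{\alpha,\kappa}$. Conversely, let $A$ have an admissible law $\mu$, and put $\psi=\psi_c(A+G)$ and $\eta=\psi/c$. Let $A_j$ be the projection of $A$ onto $[-j,j]$, and let $Z_j=A_j+G'/j$, where $G'$ is an independent standard normal variable. Then $Z_j$ has a smooth positive density.

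Let $(b_j,\sigma_j)$ be the admissible pair of $Z_j$, with constant $c_j$. Put $X_j=(Z_j-b_j)/\sigma_j+G$, $\psi_j=\psi_{c_j}(X_j)$, $\eta_j=\psi_j/c_j$ and $\Delta_j=\frac12\E(\psi-\psi_j)^2$. By~\eqref{eq:system} and~\eqref{eq:facts}, we have $\E\eta=\E\eta_j=0$ and
\[
\E[(\eta_j-\eta)(G-\psi_j)]=-\Delta_j/c,\qquad\E[(\eta-\eta_j)(G-\psi)]=-\Delta_j/c_j .
\]
By~\eqref{eq:facts}, $(\eta_j-\eta)(X_j-\psi_j)\ge0$ pointwise. Taking expectations and using the first identity gives $\E[(\eta_j-\eta)Z_j]\ge0$. The second identity then gives
\[
\Delta_j/c_j\le-\E[(\eta-\eta_j)(Z_j+G-\psi)]\le\frac1j-\E[(\eta-\eta_j)(A_j+G-\psi)] .
\]
On the event $|G|\le j-c$ we have $\psi=\psi_c(A_j+G)$, so the last integrand is nonnegative by~\eqref{eq:facts}. The complementary event contributes at most $\E[(j+|G|+c)\ind{|G|>j-c}]\to0$. Since $c_j\le\bar c$, we get $\Delta_j\to0$. As $\P(\psi=0)=0$, it follows that
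\[
Q(\alpha,\kappa,P_{Z_j})=\P(\psi_j\le0)\to\P(\psi\le0)=q(\mu). \tag*{\qed}
\]

\section{Levels near one half and near one}\label{app:levels}

We keep the notation $s,t,\psi$ of Appendix~\ref{app:main}, and let $F$ be the distribution function of $X$. Since $\E\psi(X)=t-\int_{-s}^tF$, the first equation of~\eqref{eq:system} reads
\begin{equation}\label{eq:avg}
\frac1c\int_{-s}^tF(x)\,dx=\alpha .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:half}(a)}

By Theorem~\ref{thm:main}, we may assume that $\alpha\le0.6$. Let $X$ come from the admissible law in Theorem~\ref{thm:range}(b). Write $X=X_0-m$, where $X_0=A_0+G$ and $A_0$ is symmetric about zero. Put $\Delta=\alpha-\frac12$ and $\Delta'=F(0)-\frac12$, so that $t-s=2c\Delta$. We must show that $\Delta'<\Delta$. We may assume that $\Delta'>0$, which means that $m>0$.

\paragraph{The case $s\le2$}
Let $k(y)=\P(|A_0-y|\le m)$, an even nonnegative function. By symmetry,
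\[
F(x)+F(-x)-1=\P(|X_0-x|\le m)=e^{-x^2/2}\int k(y)\cosh(xy)\varphi(y)\,dy\ge2\Delta'e^{-x^2/2}.
\]
Hence $\int_{-s}^s(F-\frac12)\ge2s\Delta'(1-s^2/6)$. Next, by Fubini's theorem and Lemma~\ref{lem:saw} with $\theta=0$ and $\lambda=1$,
\[
\frac1{t-s}\int_s^t(F(x)-F(0))\,dx=\frac\kappa2-\E[h_0(X)+h_*(X)]\ge0.4\kappa .
\]
By~\eqref{eq:avg}, $\int_{-s}^t(F-\frac12)=c\Delta$. Inserting both bounds and dividing by $c$ gives
\[
\Delta(1-0.8\kappa)\ge\Delta'(1-s^2/6).
\]
By~\eqref{eq:cbound}, $\kappa\ge\frac{s^2}4\E\min\{G^2,4\}\ge0.23s^2$. So $0.8\kappa>s^2/6$, and $\Delta'<\Delta$ follows.

\paragraph{The case $s>2$}
By~\eqref{eq:cbound}, $1-\kappa\le\E(G^2-s^2)_+=4\int_s^\infty x\bar\Phi(x)\,dx\le4\bar\Phi(s)$. By symmetry, $\P(X_0\ge s)\le\P(X\le-s)\le1-\kappa$. So $\P(X_0-y\in W_c)\ge2\kappa-1$ for all $y\in[0,m]$, and
\[
(2\kappa-1)m\le\E\psi(X_0)-\E\psi(X)=\int_s^t\P(X_0>x)\,dx\le2c\Delta(1-\kappa).
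\]
The density of $X_0$ is below $0.4$, so $\Delta'\le0.4m$. Also $c\le2.5s$ and $s\bar\Phi(s)\le\varphi(s)$. Therefore
\[
\frac{\Delta'}\Delta\le\frac{2s(1-\kappa)}{2\kappa-1}\le\frac{8\varphi(2)}{1-8\bar\Phi(2)}<0.6 . \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:half}(b)}

Take $\alpha=0.52$ and $c=1$, so that $s=0.48$ and $t=0.52$. Let $\mu$ put masses $p_-,p_0,p_+$ at $-\infty$, $-0.63$ and $+\infty$. To four decimals,
\[
J_1=\int_{0.15}^{1.15}\Phi=0.7337,\quad
J_2=\int_{0.15}^{1.15}\varphi=0.3153,\quad
J_3=\int_{0.15}^{1.15}(x-0.15)(1.15-x)\varphi(x)\,dx=0.0531 .
\]
We impose total mass one, $\E\psi(X)=0$ and $\E\psi(X)^2=\P(X\in W_c)$. Using~\eqref{eq:avg} and the identity $\psi^2=st+(t-s)\psi-(\psi+s)(t-\psi)$, these conditions become
\[
p_-+p_0+p_+=1,\qquad p_-+p_0J_1=0.52,\qquad p_0(J_2+J_3)=0.2496 .
\]
This linear system is nonsingular, with the positive solution $(p_-,p_0,p_+)\approx(0.023,0.678,0.300)$. For it, $\P(X\in W_c)=p_0J_2\approx0.214$. Since $\Phi(0.63)\approx0.7357$, we get
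\[
q(\mu)-\alpha=p_0(\Phi(0.63)-J_1)>0.001 .
\]

Now replace the three atoms by Gaussians with means $-j$, $-0.63$, $j$ and variance $j^{-2}$. The coefficients of the three linear conditions converge as $j\to\infty$. So for large $j$ the conditions have a positive solution, which tends to the one above. Let $P_z$ be the resulting mixture, and define $\kappa=\P(X\in W_c)$ for it. For large $j$, we have $\kappa\in(0.21,0.22)$, the law $P_z$ is admissible, and $q(P_z)>0.52$. By Theorem~\ref{thm:range}(b), $Q(0.52,\kappa,P_z)=q(P_z)$. \qed

\subsection{Proof of Corollary~\ref{cor:tail}}

Here $X$ is Gaussian. Let $(x_0,x_1)$ be the image of $W_c$ under the affine map that standardizes $X$. By~\eqref{eq:system} and~\eqref{eq:avg},
\[
\int_{x_0}^{x_1}\varphi=\kappa,\qquad\int_{x_0}^{x_1}\bar\Phi=(1-\alpha)(x_1-x_0),\qquad1-Q=\bar\Phi\big(x_0+(1-\alpha)(x_1-x_0)\big).
\]
The first two equations give $\bar\Phi(x_0)\le1-\alpha+\kappa$, so $x_0\to\infty$. Recall that $x\le\varphi(x)/\bar\Phi(x)\le x+1/x$ for $x>0$. Hence $x_0(x_1-x_0)\le\kappa/(1-\alpha)$ stays bounded, and $\varphi/\bar\Phi=(1+o(1))x_0$ uniformly on $[x_0,x_1]$.

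Dividing the first equation by the second now gives $x_0(x_1-x_0)\to\lambda$. Consequently $\bar\Phi(x_1)/\bar\Phi(x_0)\to e^{-\lambda}$ and $(1-Q)/\bar\Phi(x_0)\to1$. By the first equation, $1-Q=(1+o(1))\kappa/(1-e^{-\lambda})$, which is the claim. \qed

\end{document}
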